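# Mixed-data Matrix Completion with Unspecified Distributions: Minimax Entrywise Recovery and Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entrywise guarantees for the latent matrix behind mixed-type data assume that the distribution of every variable has been specified correctly. This paper removes that assumption for bounded rank. Each column depends on a linear combination of latent factors through its own unknown link, which need not be monotone. The noise laws, the factor distribution, the number of factors and the individual sampling probabilities are also unknown. For an $n\times p$ matrix observed at rate $\pi$, a polynomial-time estimator recovers every entry of the standardized latent matrix with error of order $\sqrt{\log(n+p)/\{(n\wedge p)\pi\}}$. This rate is minimax even when the links are known. When $p=O(n)$, the estimated factor scores have the same first-order expansion as those of an oracle who knows all links and loadings, and each entry has an asymptotically valid confidence interval. The key condition is that the loadings do not concentrate on the union of a line and a hyperplane. If they lie in such a union, the latent matrix is not identifiable.

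## 1 Introduction

Surveys, educational assessments and rating platforms produce large tables in which binary, ordinal, count and continuous variables appear together and most cells are empty. Such tables are usually completed by assuming that a few latent factors drive all the variables. Since decisions concern individual people and items, error bounds are needed for every entry.

Such bounds are available for linear factor models (Abbe et al., 2020; Chen et al., 2019). Chen and Li (2022) obtained them for the generalized latent factor model (GLFM), in which each variable follows a specified exponential family. Write $d=(n\wedge p)\pi$. For bounded rank, their refinement with data splitting has entrywise error of order $\log^2(np)/\sqrt d$. For a specified family and uniform sampling, Huang and Gu (2026) proved that gradient descent yields oracle-efficient estimates. In practice the specification is a matter of convenience, as when a five-point rating is treated as binomial. Chen and Li raise the question of going beyond exponential families, and the review by Chen et al. (2021) lists nonparametric multidimensional item response models as undeveloped.

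Much less is known when links are unspecified, although the idea goes back to Kruskal and Shepard (1974). Douglas (1997) proved consistency for one factor, which is then determined only up to a monotone transformation. Ganti et al. (2015) bounded the mean squared error when all columns share one unknown monotone link, and Chao et al. (2026) studied the local convergence of an algorithm in that setting. Zhao and Udell (2020) allowed column-specific transformations of Gaussian latent variables. Feng (2023) estimated the mean matrix of a general nonlinear factor model, at rates that worsen with the number of factors. Lyu and Fu (2022) gave identifiability conditions for noiseless mixtures with unknown componentwise distortions. None of these results gives entrywise recovery of the latent matrix at a parametric rate with unknown links and an unknown factor distribution.

This paper shows that, for bounded rank, the specification is unnecessary. We let every column have its own unknown link with a Hölder continuous derivative, and prove three results.

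1. Once $d\gtrsim\log(n+p)$, the number of factors is found and all entries of the latent matrix are recovered at the rate $\sqrt{\log(n+p)/d}$ (Theorem 1).
2. Knowing the links would not improve this rate, and our geometric condition on the loadings cannot be dropped (Theorem 2).
3. For the factor scores, knowing the links would not even improve the asymptotic variance (Theorem 3). The estimator is thus adaptive in the sense of Bickel (1982).

Several ingredients are borrowed. Refining an estimate that is accurate on average by regressions on fresh data follows Chen and Li (2022). Profiling out a link is standard for single-index models (Ichimura, 1993). Rest scores are a classical device in item response theory (Junker and Sijtsma, 2000). Identifying a model by differentiating a functional equation twice is also familiar (e.g., Lyu and Fu, 2022). Two steps are new. The first is a quantitative rigidity inequality, modeled on Korn's inequality, that survives sparse sampling. The second is an argument showing that two rounds of link estimation turn average accuracy into uniform accuracy.

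Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplement.

## 2 Mixed-data Matrix Completion with Unknown Links

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The closed ball with center $z$ and radius $t$ is $B(z,t)$, and $P_a$ is the projection onto $a^\perp$. A slab is the region between two parallel hyperplanes. We set
$$N=n+p,\qquad d=(n\wedge p)\pi,\qquad \varepsilon_{n,p}=\sqrt{\log N/d}.$$

### 2.2 Problem Setup

The data matrix is $(Y_{ij})_{n\times p}$, and $Y_{ij}$ is seen when $\omega_{ij}=1$. Row $i$ has a factor vector $\theta_i\in\mathbb R^r$, and $\Theta$ denotes the collection of these vectors. Column $j$ has a unit loading vector $a_j$. The probabilities $\pi_{ij}=\mathbb P(\omega_{ij}=1\mid\Theta)$ are of order $\pi$. They are otherwise unknown and may depend on $\Theta$.

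### 2.3 A Semiparametric Latent Factor Model Approach

We model only the mean:
$$\mu_{ij}:=\mathbb E(Y_{ij}\mid\Theta)=f_j(a_j^T\theta_i),\tag{1}$$
where $f_1,\dots,f_p$ are unknown. Put $Z_{ij}=Y_{ij}-\mu_{ij}$. The following kinds of columns may be mixed, and the analyst need not know which is which.

**Exponential family model.** A normal, binomial or Poisson column of a GLFM satisfies (1). Its intercept and the length of its loading are absorbed into $f_j$.

**Transformation model.** Let $Y_{ij}=T_j(a_j^T\theta_i+e_{ij})$, with $T_j$ and the law of $e_{ij}$ unknown. This covers probit items, ordinal items with unknown thresholds, and censored measurements.

**Non-monotone model.** The probability of endorsing an attitude statement may rise and then fall with the index.

The link absorbs any affine change of the index. The natural target is therefore the standardized latent matrix $M^*=(m^*_{ij})$. Its $j$th column is $(a_j^T\theta_i)_{i\le n}$, centered and scaled to have sample variance one. Each column is determined up to sign, and the sign is also determined when $f_j$ is known to be nondecreasing.

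A *version* of the parameters is any collection
$$\theta_i'=S\theta_i+s_0,\qquad a_j'=\lambda_jS^{-T}a_j .$$
Every version satisfies (1) with suitably changed links. It is *$\Lambda$-regular* if $\|S\|$, $\|S^{-1}\|$, $\|s_0\|$ and all $|\lambda_j|^{\pm1}$ are at most $\Lambda$. Estimates are *$\epsilon$-close* to it if $\|\hat\theta_i-\theta_i'\|\le\epsilon$ and $\|\hat a_j-a_j'\|\le\epsilon$ for all $i,j$.

## 3 Refined Estimation with Unknown Links

The procedures use $\pi$ and the constant $\kappa$ of Section 4.1. Each observed cell is assigned independently to one of an ordered list of *folds*. The probability of being assigned to a fold is its *share*. All folds but the last have total share at most $1/2$. If a step is undefined, the output is arbitrary.

### 3.1 Refinement

Within each column we compare only rows whose estimated indices are almost equal. The link then enters through one slope and one free constant per group.

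**Method 1 (Refinement Procedure).**

**Input:** Estimates $\hat\theta_i,\hat a_j$, an accuracy $\epsilon$, and folds $F_1,\dots,F_4$ with shares $q,q,q$ and $q_4\ge q$. Set
$$\alpha=\kappa^2/50,\quad w=\epsilon^{1-\alpha},\quad\tau=\epsilon^{\kappa/5},\quad\rho=1/\log(1/\epsilon),\quad n'=nq\pi,\quad p'=pq\pi .$$
Let $X_{ij}=\hat a_j^T\hat\theta_i$. A *bin* consists of the cells of one column with a common value of $\ell=\lfloor X_{ij}/w\rfloor$. Write $D_{ij}(h,k)=\hat a_j^Th_i+k_j^T\hat\theta_i$.

**Step 1 (slopes).** For each bin, take the $F_1$-cells of its column with $|X_{ij}-\ell w|\le\tau$. Compute the least squares slope of $Y$ on $X$, and the sample variance of $Y$ clipped to $[\kappa,1/\kappa]$. Assign these values to all cells of the bin as $s_{ij}$ and $\hat V_{ij}$. Put $R_{ij}=Y_{ij}-s_{ij}X_{ij}$.

**Step 2 (joint fit).** Over $h_i\in\mathbb R^r$, $k_j\perp\hat a_j$ and arrays $\Gamma$ that are constant on bins, minimize
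$$\sum_{F_2}\{R_{ij}-\Gamma_{ij}-s_{ij}D_{ij}(h,k)\}^2+\epsilon^{2\alpha}\Big(p'\sum_i\|h_i\|^2+n'\sum_j\|k_j\|^2\Big).$$
Project each $h_i$ and $k_j$ onto $B(0,\sqrt\epsilon)$ to obtain $\hat h_i$ and $\hat k_j$.

**Step 3 (first link fit).** Keep the bins with at least $\rho n'w$ cells of $F_2$. In each, let $\hat\Gamma$ be the average of $R_{ij}-s_{ij}D_{ij}(\hat h,\hat k)$ over these cells.

**Step 4 (rest scores).** For each pair $(i,j)$, regress $R_{il}-\hat\Gamma_{il}-s_{il}\hat k_l^T\hat\theta_i$ on $s_{il}\hat a_l$, without intercept. Use the cells $(i,l)\in F_3$ that lie in kept bins and have $\sin\angle(\hat a_l,\hat a_j)\ge\rho$. Call the coefficient $\hat h_i^{(j)}$. The pair is *eligible* if the Gram matrix of this regression is at least $\rho p'I$.

**Step 5 (second link fit).** Call a bin *usable* if it has at least $\rho n'w$ eligible cells of $F_3$. Let $\tilde\Gamma$ be the average of $R_{ij}-s_{ij}(\hat a_j^T\hat h_i^{(j)}+\hat k_j^T\hat\theta_i)$ over these cells.

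**Step 6 (final regressions).** Work on $F_4$ with weights $1/\hat V_{ij}$.

- In row $i$, regress $R_{ij}-\tilde\Gamma_{ij}-s_{ij}\hat k_j^T\hat\theta_i$ on $s_{ij}\hat a_j$ over the cells in usable bins, without intercept. This gives $\tilde h_i$.
- In column $j$, regress $R_{ij}-s_{ij}\hat a_j^T\hat h_i$ on $s_{ij}\hat\theta_i$, with a free constant in each bin and the coefficient restricted to $\hat a_j^\perp$. This gives $\tilde k_j$.

**Output:** $\tilde\theta_i=\hat\theta_i+\tilde h_i$ and $\tilde a_j=\hat a_j+\tilde k_j$.

The bins are so narrow that the fitted constants are very noisy. Their noise averages out across columns in the row regressions.

Steps 3–5 address a different danger. The errors left by Step 2 are small on average, but they could concentrate in one bin and bias its constant. A rest score uses only columns whose bins cut across that bin, which spreads such errors out.

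### 3.2 Initial Estimator

The refinement needs a starting point that is accurate up to a small constant.

**Method 2 (Initial Estimator).**

**Input:** Three folds, each with share $C_3\log N/d$, and constants $B,\delta_1,\delta$.

**Step 1.** On the first fold, fit $(\mu_{ij})$ by least squares over all products $UV^T$ with $\|U\|_{2\to\infty}\|V\|_{2\to\infty}\le B$. This is a semidefinite program (Cai and Zhou, 2016). Clip the entries to $[-2/\kappa,2/\kappa]$.

**Step 2.** Let $\hat\mu_i$ be the row of this fit with the least squared error against row $i$ of the second fold.

**Step 3.** Let $\check\mu_{ij}$ be the average of $Y_{i'j}$ over third-fold cells with $\|\hat\mu_{i'}-\hat\mu_i\|\le3\delta_1\sqrt p$. This is neighborhood smoothing, as in Zhang et al. (2017).

**Step 4.** Choose a maximal set of *landmark* rows of $\check\mu$ that are more than $3\delta$ apart in $\|\cdot\|_\infty$. For $\hat r=1,2,\dots,\lfloor1/\kappa\rfloor$, search for points $x_l$, unit vectors $\hat a_j$ and links $\hat f_j$ such that, for all landmarks $l,l'$ and all $j$,
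$$|\check\mu_{lj}-\hat f_j(\hat a_j^Tx_l)|\le4\delta,\qquad\sqrt\kappa\,\|x_l-x_{l'}\|\le\|\check\mu_l-\check\mu_{l'}\|_\infty+4\delta .$$
The search runs over $\kappa\delta$-nets of the unit ball and sphere of $\mathbb R^{\hat r}$, and over a uniform $\delta$-net on $[-1,1]$ of the class $\mathcal C$ defined in A3 below. Stop at the first success.

**Output:** $\hat r$, the $\hat a_j$, and $\hat\theta_i=x_l$, where $l$ is a landmark within $3\delta$ of row $i$.

The number of landmarks is bounded with high probability. Given their positions, the columns are checked separately. The search is therefore linear in $p$, although its constant is large.

### 3.3 The Complete Procedure

**Method 3.** Let $\gamma=\alpha\kappa/96$ and $\epsilon_*=\max(C_2\varepsilon_{n,p},\,d^{-1/2+\gamma/8})$. Put $\epsilon_t=2^{-t}\epsilon_0$, and let $T$ be the last $t$ with $\epsilon_t\ge\epsilon_*$.

**Step 1.** Run Method 2.

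**Step 2.** For $t=0,\dots,T$, apply Method 1 to the current estimates with $\epsilon=\epsilon_t$, using new folds of share $q_t=C_1\log N/(d\epsilon_t^2)$. In the last round, $F_4$ takes all remaining observed cells.

**Output:** The final $\tilde\theta_i,\tilde a_j$, and the matrix $\tilde M$ obtained by standardizing the columns of $(\tilde a_j^T\tilde\theta_i)$.

The tuning constants $\epsilon_0,C_1,C_2,C_3,B,\delta_1,\delta$ depend only on $\kappa$ and are chosen in the proofs. For fixed $\kappa$, the running time is polynomial in $N$.

## 4 Theoretical Results

### 4.1 Assumptions and useful quantities

Fix $\kappa\in(0,1)$. Constants $c,C$ depend only on $\kappa$ unless stated otherwise.

**A1 (factors).** We have $r\le1/\kappa$. The $\theta_i$ are i.i.d. with a density that lies in $[\kappa,1/\kappa]$ on a compact convex set $K\subset B(0,1)$ and vanishes elsewhere. The set $K$ is a union of balls of radius $\kappa$.

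**A2 (sampling and noise).** Given $\Theta$, all $Y_{ij}$ and $\omega_{ij}$ are independent, (1) holds, $\mathbb E(e^{\kappa|Y_{ij}|}\mid\Theta)\le2$, and $\kappa\pi\le\pi_{ij}\le\pi\le1$.

**A3 (links).** Each $f_j$ belongs to the class $\mathcal C$ of functions with $|f(0)|\le1/\kappa$, $|f'|\le1/\kappa$ and $|f'(x)-f'(y)|\le|x-y|^\kappa/\kappa$. Also, $\max_{\theta\in K}|f_j'(a_j^T\theta)|\ge\kappa$ for each $j$, and for all $\theta,\theta'\in K$,
$$p^{-1}\sum_j\{f_j(a_j^T\theta)-f_j(a_j^T\theta')\}^2\ge\kappa\|\theta-\theta'\|^2.\tag{2}$$

**A4 (loadings).** For all $\theta\in K$ and all unit vectors $u,v$, the set
$$J(\theta,u,v)=\{j:\ |f_j'(a_j^T\theta)|\ge\kappa,\ |u^Ta_j|\ge\kappa,\ \sin\angle(a_j,v)\ge\kappa\}$$
has at least $\kappa p$ elements.

A point $z$ is *$\delta$-interior* if $B(z,\delta)\subset K$. A row is $\delta$-interior if its factor vector is.

**Remark 1.** Besides smoothness, A3 says that no column is constant and that different factor vectors have different mean profiles. Links may have flat parts and turning points. If all slopes are bounded below by a positive constant, then (2) follows from A4 after decreasing $\kappa$. In that case A4 says only, in quantitative form, that the loadings do not lie in the union of a line and a hyperplane. For $r=2$, this asks for three distinct directions.

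### 4.2 Entrywise error analysis

**Theorem 1.** *Assume A1–A4. There is a constant $C_0$ such that, if $d\ge C_0\log N$, the following holds with probability at least $1-N^{-10}$. Method 3 finds $\hat r=r$, its output is $C\varepsilon_{n,p}$-close to a $C$-regular version, and there are signs $\varsigma_j$ with*
$$\max_{i,j}|\varsigma_j\tilde m_{ij}-m^*_{ij}|\le C\sqrt{\frac{\log(n+p)}{(n\wedge p)\pi}} .$$
*If $f_j$ is nondecreasing, $\varsigma_j$ is the sign of the last-round slope $s_{ij}$ of largest magnitude in column $j$.*

Write $L(\hat M)=\min_{\varsigma}\max_{i,j}|\varsigma_j\hat m_{ij}-m^*_{ij}|$.

**Theorem 2.** *Let $n,p\to\infty$.*

*(a) Fix $r\ge2$ and a sufficiently small $\kappa$, and let $d\ge\log N$. Consider the models satisfying A1–A4 in which it is known that $Y_{ij}\sim N(a_j^T\theta_i,1)$ and $\pi_{ij}=\pi$. Over these models, $\inf_{\hat M}\sup\mathbb P\{L(\hat M)\ge c\,\varepsilon_{n,p}\}\to1$.*

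*(b) Fix unit vectors $u,v$. Suppose that every $a_j$ lies in $\mathbb Rv\cup u^\perp$ and that $p^{-1}\sum_ja_ja_j^T$ is uniformly positive definite. Then, for some $\kappa,c>0$, there are two models with these loadings and increasing links, both satisfying A1–A3, such that every estimator has $\mathbb P\{L(\hat M)\ge c\}\ge1/2-o(1)$ under one of them.*

**Remark 2.** Part (b) includes every one-factor model and every model in which each item loads on a single factor. With unknown links, such designs do not determine an interval scale for the factors. By Theorem 1, enough cross-loadings do.

### 4.3 Efficiency and inference

**A5 (variances).** $\operatorname{Var}(Y_{ij}\mid\Theta)=V_j(a_j^T\theta_i)$, where $V_j$ is unknown, takes values in $[\kappa,1/\kappa]$, and satisfies $|V_j(x)-V_j(y)|\le|x-y|^\kappa/\kappa$.

Let $f'_{ij}$ and $V_{ij}$ be the values of $f_j'$ and $V_j$ at $a_j^T\theta_i$, and put
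$$\mathcal I_i=\sum_j\omega_{ij}\frac{(f'_{ij})^2}{V_{ij}}a_ja_j^T .$$
In a GLFM, this is the Fisher information for $\theta_i$ when everything else is known.

Let $U_i$ and $U'_j$ be the coefficients that the row and column regressions of Step 6 return when their responses are replaced by $Z_{ij}$. They are linear in $Z$ with observable coefficients. Now consider the last round. Differentiate the standardized $(i,j)$ entry with respect to the factors and loadings, at the input of that round. Applying this derivative to $(U,U')$ gives a linear form $\sum_{F_4}c_{i'j'}Z_{i'j'}$. Define the standard error by $\hat\sigma_{ij}^2=\sum_{F_4}c_{i'j'}^2\hat V_{i'j'}$.

**Theorem 3.** *Assume A1–A5. Let $N\to\infty$ with $p=O(n)$ and $d\ge(\log N)^{C}$, where $C$ is large enough.*

*(a) Fix $\delta>0$. With probability tending to one, there are $S$ and $s_0$ such that, uniformly over the $\delta$-interior rows,*
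$$S^{-1}(\tilde\theta_i-s_0)-\theta_i=\mathcal I_i^{-1}\sum_j\omega_{ij}\frac{f'_{ij}}{V_{ij}}a_jZ_{ij}+O(d^{-1/2-c}).$$

*(b) For every sequence of cells $(i,j)$, the ratio $(\varsigma_j\tilde m_{ij}-m^*_{ij})/\hat\sigma_{ij}$ converges in law to $N(0,1)$.*

**Remark 3.** The leading term in (a) has conditional covariance $\mathcal I_i^{-1}$, which is of order $1/d$. It is the leading term of the quasi-likelihood estimator that knows every $a_j$, $f_j$ and $V_j$. If the data do follow a GLFM, Method 3 attains the oracle information bound without being told the families.

Predicting the missing responses now reduces to one-dimensional smoothing.

**Corollary 1.** *Assume A1–A4, $N\to\infty$ and $d/\log N\to\infty$. There are polynomial-time estimators of $(\mu_{ij})$ with the following errors, with probability tending to one.*

*(a) The error is $O(\varepsilon_{n,p}^{2/(r+2)})$, uniformly over all cells.*

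*(b) Suppose the $f_j$ are uniformly Hölder of a known order $\nu>1$, and fix $\delta>0$. Uniformly over all cells in $\delta$-interior rows, the error is*
$$O\big(\varepsilon_{n,p}+\{\log N/(n\pi)\}^{\nu/(2\nu+1)}\big).$$

The exponent in (b) does not depend on $r$.

## 5 Discussions

For bounded rank, entrywise recovery and efficient scoring do not require a model for the distribution of each variable. Enough variety in the loadings replaces that knowledge.

The results have limits. Chen and Li (2022) allow deterministic factors and a growing rank, whereas we need a bounded rank and a factor density on a bounded convex set. Our constants are not optimized, the search in Method 2 is impractical as stated, and no numerical study is reported. Any initial estimator with the guarantee of Proposition 2 could replace Method 2. Unbounded factors, a diverging rank and links that are only Lipschitz remain open.

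# Supplement Material

We use standard tools: the Bernstein, Chernoff and Grothendieck inequalities, the $L^{3/2}$ boundedness of Riesz transforms (Stein, 1970), and the VC and Rademacher bounds surveyed by Boucheron et al. (2005).

## A Non-probabilistic bounds

For a tuple $T=(T_1,\dots,T_r)$ of symmetric $r\times r$ matrices and $a\in\mathbb R^r$, let $T[a]$ be the combination of the $T_k$ whose coefficients are the coordinates of $a$.

**Lemma 1.** *(a) Let $\Sigma$ be a set of unit vectors not contained in the union of a line and a hyperplane through the origin. If $P_aT[a]=0$ for all $a\in\Sigma$, then $T=0$.*

*(b) For $z\in K$, let $J_z=\{j:|f_j'(a_j^Tz)|\ge\kappa\}$. Under A4,*
$$p^{-1}\sum_{j\in J_z}\|P_{a_j}T[a_j]\|_F^2\ge c\sum_k\|T_k\|_F^2.$$

*Proof.* (a) By symmetry of $T[a]$, we have $T[a]=c_aaa^T$ for $a\in\Sigma$. Fix such an $a$. The elements of $\Sigma$ not parallel to $a$ contain a basis $b_1,\dots,b_r$. In the expansion $a=\sum t_kb_k$, at least two coefficients are nonzero, say $t_1$ and $t_2$. Linearity gives
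$$c_aaa^T=\sum_kt_kc_{b_k}b_kb_k^T.$$
Evaluating both sides on the first two dual basis vectors gives $c_at_1t_2=0$. So $T[a]=0$ on a spanning set.

(b) Consider the measures on the sphere with mass at most one that give mass at least $\kappa$ to each closed set $\{a:|u^Ta|\ge\kappa,\ \sin\angle(a,v)\ge\kappa\}$. They form a weakly compact set. The integral of $\|P_aT[a]\|_F^2$ is jointly continuous in the measure and in $T$. By (a), it is positive when $T\ne0$. Its minimum over unit $T$ and these measures is therefore positive. ∎

Fix $c_0\le\kappa/5$ so that each $f_j'$ varies by at most $\kappa/2$ over distances up to $5c_0$. Define the *patch* $Q_z=K\cap B(z,4c_0)$. By A1,
$$K\cap B(z,t)\text{ contains a ball of radius }t/2\qquad(z\in K,\ t\le\kappa).\tag{3}$$

**Lemma 2.** *Let $Q=Q_z$ and $h:Q\to\mathbb R^r$. For $j\in J_z$, let $e_j=a_j^Th-\phi_j$, where $\phi_j(\theta)=\psi_j(a_j^T\theta)-k_j^T\theta$. Suppose that, with norms on $Q$ and $0<\zeta\le1$,*
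$$\|h\|_2^2+p^{-1}\sum_{J_z}\|e_j\|_2^2\le C,\qquad p^{-1}\sum_{J_z}\|e_j\|_1\le C\zeta .$$
*Then $\|h-H\|_1\le C\zeta^{\kappa/24}$ for an affine map $H$ with bounded coefficients.*

*Proof.* As distributions, $P_{a_j}\nabla^2\phi_j=0$. Hence $P_{a_j}(\nabla^2h)[a_j]=P_{a_j}\nabla^2e_j$. By Lemma 1(b), this linear system for $\nabla^2h$ has a bounded left inverse. Each second derivative of $h$ therefore has the form $\sum_{k,l}\partial_k\partial_lE_{kl}$, with $|E_{kl}|\le Cp^{-1}\sum|e_j|$. Interpolation between $L^1$ and $L^2$ gives $\|E_{kl}\|_{3/2}\le C\zeta^{1/3}$.

Extend the $E_{kl}$ by zero. Double Riesz transforms then give a function $g$ with $\Delta g=\Delta h$ inside $Q$ and $\|g\|_{3/2}\le C\zeta^{1/3}$. By Weyl's lemma, $h-g$ is harmonic.

Let $Q^t=\{x:B(x,t)\subset Q\}$, which is convex. On $Q^t$, the function $\nabla^2(h-g)$ equals its convolution with a smooth radial probability density supported in $B(0,t)$. Moving the derivatives onto this density gives
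$$\|\nabla^2(h-g)\|\le Ct^{-r-2}\zeta^{1/3}\quad\text{on }Q^t.$$
Take $t=\zeta^{1/(3r+9)}$. We may assume $t\le c_0$, since otherwise $H=0$ works. Taylor's theorem gives an affine $H$ with $\|h-H\|_{L^1(Q^t)}\le Ct$. Since $Q^t$ contains a ball of radius $c_0$, the coefficients of $H$ are bounded. The set $Q\setminus Q^t$ has volume at most $Ct$, so it contributes at most $C\sqrt t$ by Cauchy–Schwarz. Finally, $6r+18\le24/\kappa$. ∎

## B Non-asymptotic probabilistic analysis

"With high probability" (w.h.p.) means outside an event of probability $N^{-D}$, where $D$ is a large constant. We take unions over polynomially many such events without comment.

Given $\Theta$, cells enter a fold $F$ of share $q$ independently, with probabilities $q\pi_{ij}$. Given also the earlier folds, the unused cells enter independently, with probabilities in $[q\pi_{ij},2q\pi_{ij}]$. So if numbers $0\le\beta_{ij}\le b$ are determined by $\Theta$ and the earlier folds, then w.h.p.
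$$\sum_F\beta_{ij}\le Cq\pi\sum_{i,j}\beta_{ij}+Cb\log N.\tag{4}$$

Next condition on $\Theta$, the cell sets of all folds, and the responses in some folds. The other $Z_{ij}$ remain independent, centered and sub-exponential. For coefficients fixed by this conditioning, w.h.p.
$$\Big|\sum c_{ij}Z_{ij}\Big|\le C\big(\|c\|_2\sqrt{\log N}+\|c\|_\infty\log N\big).\tag{5}$$

The next two lemmas use only the marginal law of a fold and are uniform in their arguments. They therefore apply to arguments that depend on the data.

**Lemma 3.** *Let $F$ have share $q$ with $qd\ge C\log N$. Put $n'=nq\pi$ and $p'=pq\pi$. The following hold w.h.p.*

*(a) For every $j$ and every intersection $Q$ of an ellipsoid with two slabs,*
$$cn'\,\mathbb P(\theta_1\in Q)-C\log N\le\#\{i:\theta_i\in Q,\ (i,j)\in F\}\le Cn'\,\mathbb P(\theta_1\in Q)+C\log N.$$
*The same holds for $\#\{i:\theta_i\in Q\}$ with $n$ in place of $n'$.*

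*(b) Every row $i$ has at most $Cp'$ cells in $F$. For all $u,v$, at least $cp'$ of them have $j\in J(\theta_i,u,v)$.*

*Proof.* The sets $Q$ form a VC class of bounded dimension, so the relative VC inequality gives the last claim in (a). Given $\Theta$, Sauer's lemma shows that only $N^C$ distinct sets of cells occur in (a) and (b). Apply Chernoff's inequality to each of them. ∎

Call a cell *active* if $|f_j'(a_j^T\theta_i)|\ge\kappa/2$. A *step function* is a function that is constant on each interval $[m\epsilon,(m+1)\epsilon)$, $m\in\mathbb Z$.

**Lemma 4 (rigidity under sparse sampling).** *Let $\epsilon$ be small, let $F$ have share $q$ with $qd\ge\epsilon^{-2}\log N$, and put $\zeta=\epsilon^{\alpha/2}$. W.h.p. the following holds for all vectors $h_i,k_j$ and step functions $\psi_j$ bounded by $C/\zeta$. Suppose that*
$$\frac1n\sum_i\|h_i\|^2+\frac1p\sum_j\|k_j\|^2+\frac1{np'}\sum_F\psi_j(a_j^T\theta_i)^2\le C$$
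*and*
$$\frac1{np'}\sum_{F,\ \mathrm{active}}|a_j^Th_i+k_j^T\theta_i-\psi_j(a_j^T\theta_i)|\le C\zeta .$$
*Then there are a bounded matrix $T$ and a bounded vector $t$ such that*
$$\frac1n\sum_i\|h_i-T\theta_i-t\|+\frac1p\sum_j\|P_{a_j}(k_j+T^Ta_j)\|\le C\zeta^{\kappa/24}.$$

*Proof.* *From the fold to all cells.* The triple $(h,k,\psi)$ has at most $C(n+p/\epsilon)\le C\epsilon np'$ relevant coordinates. An $\epsilon$-net in the maximum norm thus has log-cardinality at most $C\epsilon\log(1/\epsilon)np'$. The summands over $F$ are nonnegative and at most $C\zeta^{-2}$. Given $\Theta$, apply the lower Chernoff bound at each point of the net. It follows that both hypotheses remain true with $(np')^{-1}\sum_F$ replaced by $(np)^{-1}\sum_{i,j}$. The cost is a constant factor and an additive term $C\zeta^{-2}\epsilon\log(1/\epsilon)\le\zeta$.

*Between sample and population.* Let $\mathcal F$ be the convex hull of the functions $\psi(a_j^T\theta)+k^T\theta$, where $j\le p$, $\psi$ is a step function, $|\psi|\le1$ and $\|k\|\le1$. The step parts are generated by $p2^{C/\epsilon}$ sign patterns. The Rademacher complexity of $\mathcal F$ is therefore at most $C\sqrt{(1/\epsilon+\log p)/n}\le C\sqrt\epsilon$.

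Fix a $c_0$-net of $K$ of bounded size. Let $Q$ be a patch centered on this net, or the intersection of two such patches. By contraction and bounded differences, w.h.p. the sample and population means of $|\varphi|1_Q$ and $\varphi^21_Q$ differ by at most $C\sqrt\epsilon$ for all $\varphi\in\mathcal F$. For $\varphi\in(C/\zeta)\mathcal F$, they differ by at most $\zeta$. Every scalar function transferred below lies in this class.

*One patch.* Put $\phi_j(\theta)=\psi_j(a_j^T\theta)-k_j^T\theta$. By A4, $G=p^{-1}\sum_{J_z}a_ja_j^T\succeq\kappa^3I$. Define
$$h_z(\theta)=G^{-1}p^{-1}\sum_{J_z}a_j\phi_j(\theta).$$
Cells with $\theta_i\in Q_z$ and $j\in J_z$ are active, and
$$h_i-h_z(\theta_i)=G^{-1}p^{-1}\sum_{J_z}a_j\{a_j^Th_i-\phi_j(\theta_i)\}.$$
Hence $n^{-1}\sum_{\theta_i\in Q_z}\|h_i-h_z(\theta_i)\|\le C\zeta$. So $h_z$ satisfies the hypotheses of Lemma 2 for the sample measure, and therefore for Lebesgue measure. Apply that lemma and transfer back. We obtain a bounded affine map $H_z$ with
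$$n^{-1}\sum_{\theta_i\in Q_z}\|h_i-H_z(\theta_i)\|\le C\zeta^{\kappa/24}.$$

*Gluing.* If two net points are within $2c_0$ of each other, their patches share a ball of radius $c_0$ by (3). Their affine maps then differ by $O(\zeta^{\kappa/24})$. Since $K$ is connected, a single map $T\theta+t$ serves on all patches.

*Loadings.* Put $k_j^\circ=k_j+T^Ta_j$. The sum of $|k_j^{\circ T}\theta_i+a_j^Tt-\psi_j(a_j^T\theta_i)|$ over active cells is now $O(np\,\zeta^{\kappa/24})$. By A3, each column is active on a whole patch. Transfer to the population on that patch and restrict to a ball of radius $c_0$ in it. Reflection of the ball in the direction $P_{a_j}k_j^\circ$ preserves $a_j^T\theta$. Pairing each point with its reflection shows that the integral is at least $c\|P_{a_j}k_j^\circ\|$. Averaging over $j$ completes the proof. ∎

## C Error analysis for Method 1

**Proposition 1.** *Fix $\Lambda$, and let constants depend also on $\Lambda$. Let $\epsilon$ be small enough and $qd\ge\epsilon^{-2}\log N$. Suppose the input is determined by earlier folds and is $\epsilon$-close to a $\Lambda$-regular version. Then w.h.p. there is a $(\Lambda+C\epsilon)$-regular version $(\theta'',a'')$ such that, uniformly in $i$ and $j$,*
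$$\tilde\theta_i-\theta_i''=U_i+O(\epsilon^{1+\gamma}),\qquad\tilde a_j-a_j''=U_j'+O(\epsilon^{1+\gamma}).$$
*Moreover, $\|U_i\|$ and $\|U'_j\|$ are at most $C\sqrt{\log N/(q_4d)}$.*

The proof occupies this section. Let $(\theta',a')$ be the given version and $g_j$ its links. Rescale $a_j'$ by a factor $1+O(\epsilon)$ so that $k_j^*=a_j'-\hat a_j$ is orthogonal to $\hat a_j$. Put $h_i^*=\theta_i'-\hat\theta_i$ and $X^*_{ij}=a_j'^T\theta_i'$. We repeatedly use
$$n'\wedge p'\ge\epsilon^{-2}\log N,\qquad n'w\ge\epsilon^{-1}\log N,\qquad nw^2\ge\log N .$$
Since $|X_{ij}-X^*_{ij}|\le C\epsilon\ll w$, the rows of a bin lie in a slab of width $Cw$ normal to $a_j$. They also include all rows in a sub-slab of width $cw$.

### C.1 Linearization

By (3) and Lemma 3, each window of Step 1 contains two groups of at least $cn'\tau^r$ cells whose $X$-values are $c\tau$ apart. The centered sum of squares of $X$ is therefore at least $cn'\tau^{r+2}\ge cn'\epsilon$. The least squares weights then have $\ell_1$ norm $O(\epsilon^{-1/2})$. Their squared $\ell_2$ norm and their $\ell_\infty$ norm are both $O(1/(n'\epsilon))$.

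Write $Y=g_j(X)+O(\epsilon)+Z$. By (5), the last two terms change the slope by $O(\sqrt\epsilon)$. The slope of $g_j(X)$ on $X$ is a convex combination of difference quotients within the window. Hence
$$|s_{ij}-g_j'(X^*_{ij})|\le C(\tau^\kappa+\sqrt\epsilon)\le C\epsilon^{10\alpha}.\tag{6}$$
It follows that $g_j(X^*_{ij})-s_{ij}X^*_{ij}$ varies by $O(\epsilon^{10\alpha}w)$ within a bin. Also, $X^*_{ij}-X_{ij}=D_{ij}(h^*,k^*)+O(\epsilon^2)$. Thus, for an array $\Gamma^*$ that is constant on bins,
$$R_{ij}=\Gamma^*_{ij}+s_{ij}D_{ij}(h^*,k^*)+Z_{ij}+O(\epsilon^{1+\alpha}).\tag{7}$$

From here on, (5) is applied given $\Theta$, all cell sets, and the responses up to and including $F_1$. This conditioning fixes the coefficients of every regression and average in Steps 2–6.

### C.2 The joint fit

Before projection, the solution of Step 2 is linear in $R$. Write it as $(\bar h,\bar k)+(\xi,\xi')$, where the two parts come from $R-Z$ and from $Z$.

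*The noise part.* Let $\mathsf X$ map $(h,k)$ to the values of $s_{ij}D_{ij}(h,k)$ on $F_2$, centered within bins. Let $\mathsf W\succeq\epsilon^{2\alpha}qd\,I$ be the penalty matrix. For a coefficient vector $b$,
$$\langle b,(\xi,\xi')\rangle=\langle\mathsf Xy,Z\rangle,\qquad y=(\mathsf X^T\mathsf X+\mathsf W)^{-1}b.$$
We have $\|\mathsf Xy\|_2^2\le\|b\|^2/(\epsilon^{2\alpha}qd)$ and $\|\mathsf Xy\|_\infty\le C\|y\|\le C\|b\|/(\epsilon^{2\alpha}qd)$. By (5), w.h.p.
$$|\langle b,(\xi,\xi')\rangle|\le C\epsilon^{1-\alpha}\|b\|.\tag{8}$$

*The bias part.* Put $(h,k)=(\bar h-h^*,\bar k-k^*)/\epsilon$ and $D=D(h,k)$. Let $\bar D$ be the bin mean of $D$ over $F_2$, taken as zero in bins with no such cells. By (7), the noise-free objective at $(h^*,k^*,\Gamma^*)$ is $O(np'\epsilon^{2+2\alpha})$. Comparing with the minimizer gives
$$\frac1n\sum_i\|h_i\|^2+\frac1p\sum_j\|k_j\|^2\le C,\qquad\frac1{np'}\sum_{F_2}s_{ij}^2(D_{ij}-\bar D_{ij})^2\le C\epsilon^{2\alpha}.$$
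By Lemma 3, $\sum_{F_2}\bar D_{ij}^2\le\sum_{F_2}D_{ij}^2\le Cnp'$. By (6), $|s_{ij}|\ge c$ on active cells.

Let $\zeta=\epsilon^{\alpha/2}$. We make three changes in order to apply Lemma 4.

1. Set to zero every $h_i$, $k_j$ and bin value of $\bar D$ whose norm exceeds $1/\zeta$. By the second moment bounds, this costs $O(\zeta)$ in mean absolute value.
2. Replace $(\hat\theta,\hat a)$ by $(\theta',a')$ in $D$. This costs $O(\epsilon/\zeta)$.
3. On each interval $[m\epsilon,(m+1)\epsilon)$ of values of $a_j^T\theta$, set $\psi_j=\bar D$ if its rows lie in a single bin, and $\psi_j=0$ otherwise. By Lemma 3, this affects $O(n'\epsilon/w)$ cells of $F_2$ per column. It costs $O(\epsilon^\alpha/\zeta)=O(\zeta)$.

Lemma 4 now applies to $S^{-1}h_i$, $S^Tk_j/\lambda_j$ and $(\psi_j-k_j^Ts_0)/\lambda_j$. Transform back, and use $k_j\perp\hat a_j$ and $\zeta^{\kappa/24}=\epsilon^{2\gamma}$. We obtain bounded $T,t$ with
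$$\frac1n\sum_i\|h_i-T\theta_i'-t\|+\frac1p\sum_j\|k_j+P_{\hat a_j}T^T\hat a_j\|\le C\epsilon^{2\gamma}.$$

Define $\theta_i''=(I+\epsilon T)\theta_i'+\epsilon t$. Let $a_j''$ be the multiple of $(I+\epsilon T)^{-T}a_j'$ for which $a_j''-\hat a_j\perp\hat a_j$. Then $a_j''=a_j'-\epsilon P_{\hat a_j}T^T\hat a_j+O(\epsilon^2)$. This is a $(\Lambda+C\epsilon)$-regular version.

Redefine $h^*,k^*,\Gamma^*$ using the new version. The true slopes change by a factor $1+O(\epsilon)$, so (6) and (7) still hold. By (8), $h_i^*+\xi_i$ and $k_j^*+\xi_j'$ lie in $B(0,\sqrt\epsilon)$. Projection is a contraction, so with $\eta=\epsilon^{1+2\gamma}$,
$$\|\hat h_i-h_i^*-\xi_i\|\le\beta_i,\qquad\|\hat k_j-k_j^*-\xi_j'\|\le\beta_j',\qquad\frac1n\sum_i\beta_i+\frac1p\sum_j\beta_j'\le C\eta.\tag{9}$$
Here $\beta_i=\min(\|\bar h_i-h_i^*\|,2\sqrt\epsilon)$, and $\beta_j'$ is defined likewise. These numbers and the new version depend only on $\Theta$, the folds up to $F_1$, and the cell set of $F_2$.

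### C.3 Usable bins and Gram matrices

Fix $\delta>0$ and let $\epsilon$ be small in terms of $\delta$. If row $i$ is $\delta$-interior, Lemma 3(a) gives at least $c_\delta n'w$ cells of $F_2$ in each of its bins. All these bins are therefore kept. Lemma 3(b) with $v=a_j$, together with (6), then shows that $(i,j)$ is eligible for every $j$. Applying Lemma 3(a) to $F_3$ gives the following fact.

**(U)** If the hyperplane $\{\theta:a_j^T\theta=a_j^T\theta_i\}$ contains a $2\delta$-interior point, then the bin of $(i,j)$ is usable.

Now take any row $i$. Choose $z$ with $\theta_i\in B(z,\kappa)\subset K$, and let $v$ be a unit vector parallel to $\theta_i-z$. If $\sin\angle(a_j,v)\ge\kappa$, the hyperplane in (U) passes within $\kappa\sqrt{1-\kappa^2}$ of $z$. It then contains a $\kappa^3/2$-interior point. By (U) and Lemma 3(b), the Gram matrix $G_i$ of the row regression in Step 6 satisfies
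$$cq_4p\pi I\preceq G_i\preceq Cq_4p\pi I.\tag{10}$$

For column $j$, take a ball of radius $c$ in $K$ on which the column is active, and a unit vector $u\perp\hat a_j$. At least $c/w$ bins cross the middle of this ball. By Lemma 3(a), each has two groups of $cq_4n\pi w$ cells of $F_4$ whose values of $u^T\hat\theta_i$ differ by at least $c$. After centering within bins, the column Gram matrix is therefore at least $cq_4n\pi$ on $\hat a_j^\perp$.

Thus the coefficients in Step 6 are $O(1/(q_4p\pi))$ for rows and $O(1/(q_4n\pi))$ for columns, with bounded $\ell_1$ norms. The bounds on $U_i$ and $U_j'$ follow from (5).

### C.4 From average to uniform error

Here $\lesssim$ hides constants and powers of $1/\rho$. By (5), (8) and $\|b\|_2^2\le\|b\|_1\|b\|_\infty$, two kinds of terms are w.h.p. $\lesssim\epsilon^{3/2-\alpha}\le\eta$.

- **(N1)** Linear forms in $Z$ with coefficients satisfying $\|b\|_1\lesssim1$ and $\|b\|_\infty\lesssim1/(p'n'w)$.
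- **(N2)** Linear forms in $(\xi,\xi')$ with $\|b\|_1\lesssim1$ and $\|b\|_\infty\lesssim\epsilon$.

*Rest scores.* Let $(i,j)$ be eligible. By (7), $\hat h_i^{(j)}-h_i^*$ is a combination, with at most $Cp'$ coefficients of size $\lesssim1/p'$, of the quantities
$$Z_{il}-\operatorname{av}Z_{i'l}+s_{il}\hat a_l^T\operatorname{av}(\hat h_{i'}-h_{i'}^*)-s_{il}(\hat k_l-k_l^*)^T(\hat\theta_i-\operatorname{av}\hat\theta_{i'})+O(\eta).\tag{11}$$
The averages run over the $F_2$-cells $(i',l)$ in the bin of $(i,l)$.

Let $W_i^{(j)}$ be the contribution of the terms $Z_{il}$. The averaged $Z$ terms contribute a form of type (N1). After inserting (9), the terms in $\xi$ and $\xi'$ are of type (N2).

Let $\bar\beta_{il}=\operatorname{av}\beta_{i'}$ in kept bins and $\bar\beta_{il}=0$ elsewhere. Apply (4) to row $i$ of $F_3$ to bound the remaining terms. This gives
$$\|\hat h_i^{(j)}-h_i^*-W_i^{(j)}\|\lesssim\eta+A_{ij},\qquad A_{ij}=\frac1p\sum_{l:\ \sin\angle(\hat a_l,\hat a_j)\ge\rho}\bar\beta_{il}.$$

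*Averaging over a bin.* An individual $A_{ij}$ may be large, but its average over any bin $\mathcal B$ of column $j$ is small. For each $l$ in the sum, a bin of column $l$ and the bin $\mathcal B$ lie in two slabs of width $Cw$ that meet at an angle of at least $c\rho$. By Lemma 3(a), they share $\lesssim nw^2$ rows. A kept bin has at least $\rho n'w$ cells of $F_2$, so
$$\sum_{i\in\mathcal B}\bar\beta_{il}\lesssim\frac{nw^2}{n'w}\sum_{i':(i',l)\in F_2}\beta_{i'}.$$
Average over $l$. By Lemma 3(b) and (9), $\sum_{F_2}\beta_{i'}\le Cp'n\eta=Cpn'\eta$. Hence $\sum_{i\in\mathcal B}A_{ij}\lesssim nw\eta$.

The $A_{ij}$ are at most $2\sqrt\epsilon$ and are determined before $F_3$ is drawn. So (4) gives
$$\frac1{n'w}\sum_{i\in\mathcal B:\ (i,j)\in F_3}A_{ij}\lesssim\eta+\frac{\sqrt\epsilon\,\log N}{n'w}\lesssim\eta .$$
The average of $W_i^{(j)}$ over the cells used in Step 5 is of type (N1). Therefore, in every usable bin, the average of $\hat h_i^{(j)}-h_i^*$ over those cells is $\lesssim\eta$.

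*Final rows.* The error $\tilde h_i-h_i^*$ is again a combination of the quantities (11). The averages are now those of Step 5, and rest scores replace $\hat h_{i'}$. The first term gives $U_i$, and the second gives a form of type (N1). The third was just shown to be $\lesssim\eta$. The fourth is a form of type (N2) plus a term bounded by
$$\frac{C}{q_4p\pi}\sum_{l:(i,l)\in F_4}\beta_l',$$
which is $O(\eta)$ by (4).

*Final columns.* By (7), $\tilde k_j-k_j^*$ is the result of applying the column regression to $Z_{ij}-s_{ij}\hat a_j^T(\hat h_i-h_i^*)+O(\eta)$. The first term gives $U'_j$. The second is $\lesssim\eta$ by (9), (N2) and (4).

Since $\rho^{-C}\eta=O(\epsilon^{1+\gamma})$, Proposition 1 follows. ∎

## D Error analysis for Method 2

**Proposition 2.** *There is $\Lambda_0$, depending only on $\kappa$, with the following property. For every $\epsilon_0>0$, the tuning constants of Method 2 and $C_0$ can be chosen so that, if $d\ge C_0\log N$, then w.h.p. $\hat r=r$ and the output is $\epsilon_0$-close to a $\Lambda_0$-regular version.*

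*Proof.* Let $q=C_3\log N/d$. We first show that $\max_{i,j}|\check\mu_{ij}-\mu_{ij}|\le\delta$ can be achieved for any fixed $\delta$.

*Step 1.* Round the $\theta_i$ to a $t$-net. This gives a matrix within $Ct$ of $\mu$ entrywise that has at most $(C/t)^r$ distinct rows. It is feasible when $B=C(C/t)^{1/(2\kappa)}$.

Apart from a constant, the objective at $M$ is $\sum_F(M_{ij}^2-2Y_{ij}M_{ij})$. If $M$ is feasible, then $(M_{ij}^2)$ is feasible with $B^2$ in place of $B$. By Grothendieck's inequality, the deviation of the objective from its mean given $\Theta$ is at most $CB^2\max|x^TEy|$. Here $x,y$ range over sign vectors, and $E$ is the centered version of $(1_F)$ or $(1_FY_{ij})$. Bernstein's inequality and a union bound over $2^N$ sign choices bound this maximum by $Cnpq\pi/\sqrt{qd}$. The mean squared error of the fit is therefore at most
$$\mathcal E=Ct^2+CB^2/\sqrt{qd}.$$

*Step 2.* By Lemma 3, at least $ct_1^rn$ factor vectors lie within $t_1$ of any $\theta_i$. Some fitted row thus has mean squared distance at most $C(t_1^2+\mathcal E t_1^{-r})$ from $\mu_i$. Apply Bernstein's inequality on the second fold to all $n^2$ comparisons. The cells used by the first fold form a fraction $O(q)$ of each row. Hence
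$$\max_ip^{-1}\|\hat\mu_i-\mu_i\|^2\le C\big(t_1^2+\mathcal E t_1^{-r}+C_3^{-1/2}+q\big).$$
Choose $t_1$, $t$, $C_3$ and $C_0$, in this order, to make the right side at most $\delta_1^2$.

*Step 3.* The neighborhood of row $i$ contains all rows with $\|\theta_{i'}-\theta_i\|\le\kappa\delta_1$. By (2), it contains only rows with $\|\theta_{i'}-\theta_i\|\le5\delta_1/\sqrt\kappa$. For large $C_3$, Lemma 3 and (5) give $|\check\mu_{ij}-\mu_{ij}|\le C\delta_1$. Take $\delta_1=\delta/C$. By Lemma 3, we may also assume that the $\theta_i$ are $\delta$-dense in $K$.

*Step 4.* The factor vectors of the landmarks are $\kappa\delta$-separated, so there are at most $(C/\delta)^r$ landmarks. Rounding the true parameters gives a feasible point, so $\hat r\le r$. Any output satisfies
$$|f_j(a_j^T\theta_i)-\hat f_j(\hat a_j^T\hat\theta_i)|\le8\delta,\qquad\|\hat\theta_i-\hat\theta_{i'}\|\le C\|\theta_i-\theta_{i'}\|+C\delta.$$

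Suppose the conclusion fails along a sequence of such configurations with $\delta\to0$. Pass to a subsequence on which $r$ and $\hat r$ are constant and the following sets converge in Hausdorff distance.

- The supports converge to a convex body, again denoted by $K$.
- The sets $\{(\theta_i,\hat\theta_i)\}$ converge to the graph of a $C$-Lipschitz map $\Phi:K\to\mathbb R^{\hat r}$.
- The sets $\{(a_j,f_j,\hat a_j,\hat f_j)\}$ converge to a set $\Sigma$. Here we use that $\mathcal C$ is compact in $C^1[-1,1]$.

Each element of $\Sigma$ satisfies $f(a^T\theta)=\hat f(\hat a^T\Phi(\theta))$ on $K$. By (2), $\Phi$ is bi-Lipschitz with constants depending only on $\kappa$. Hence $\hat r=r$. Wherever $\Phi$ is differentiable,
$$f'(a^T\theta)\,a=\hat f'(\hat a^T\Phi(\theta))\,D\Phi(\theta)^T\hat a.\tag{12}$$

Let $z$ be an interior point of differentiability, and let $S_z=D\Phi(z)$, which is invertible. Consider the elements of $\Sigma$ with $|f'(a^Tz)|\ge\kappa$. By A4, their directions $a$ do not lie in the union of a line and a hyperplane. For each of them, (12) shows that $S_z^T\hat a$ is a nonzero multiple of $a$. It also shows that $\nabla(\hat a^T\Phi)$ is parallel to $a$ almost everywhere on $Q_z$. Therefore $h=S_z^{-1}\Phi$ satisfies $P_a(\nabla^2h)[a]=0$ as a distribution. By Lemma 1(a), applied after mollification, $\Phi$ is affine on $Q_z$.

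Such points $z$ are dense, so $\Phi(\theta)=S\theta+s_0$ on $K$, with $S$, $S^{-1}$ and $s_0$ bounded in terms of $\kappa$. By A3, every $f$ in $\Sigma$ has nonzero slope somewhere in the interior of $K$. Thus (12) gives $\hat a=\lambda S^{-T}a$, where $|\lambda|=\|S^T\hat a\|$ is bounded above and below. These bounds define $\Lambda_0$. Hausdorff convergence now shows that the outputs are eventually $\epsilon_0$-close to a $\Lambda_0$-regular version, a contradiction. ∎

## E Proofs of the theorems

### E.1 Proof of Theorem 1

Use Proposition 1 with $\Lambda=2\Lambda_0$. Round $t$ leaves an error of at most $C\epsilon_t/\sqrt{C_1}+C\epsilon_t^{1+\gamma}$. Choose $C_1$ large and $\epsilon_0$ small so that this is at most $\epsilon_t/2$. The regularity constant grows by at most $C\sum_t\epsilon_t\le2C\epsilon_0$, so it stays below $2\Lambda_0$ for small $\epsilon_0$. Proposition 2 starts the induction.

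Apart from the last fold, the refinements use a total share of at most $6C_1/C_2^2$. This equals $1/4$ when $C_2^2=24C_1$. For large $C_0$, Method 2 also uses at most $1/4$, and $\epsilon_*\le\epsilon_0$.

In the last round, $q_4\ge1/2$ and $\epsilon_T<2\epsilon_*$. Since $(1/2-\gamma/8)(1+\gamma)\ge1/2+\gamma/4$, the final error is at most $C\varepsilon_{n,p}+C\epsilon_*^{1+\gamma}\le C\varepsilon_{n,p}$.

Standardizing the columns of a version gives $M^*$ up to the signs $\varsigma_j=\operatorname{sign}\lambda_j$. By Lemma 3, the column standard deviations are bounded below, so standardization is Lipschitz in the maximum norm. This proves the entrywise bound. Finally, (6) gives $s_{ij}=f_j'(a_j^T\theta_i)/\lambda_j+O(\epsilon_T^{10\alpha})$, and every column has active cells. This proves the rule for the sign. ∎

### E.2 Proof of Theorem 2

(a) Let $\theta_i$ be uniform on the unit ball. Let the loadings cycle through the coordinate vectors $e_1,\dots,e_r$ and $r^{-1/2}\sum_ke_k$. Then A1–A4 hold for small $\kappa$, and they still hold if the second half of the loadings is changed. Put $\delta=c\,\varepsilon_{n,p}$ with $c$ small. Uniformly in $i,j$,
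$$m_{ij}^*=\sqrt{r+2}\,a_j^T\theta_i+O_p(n^{-1/2}),\qquad n^{-1/2}=o(\delta).$$

If $p\le n$, fix a cube inside the ball on which the first coordinate is bounded below by a positive constant. Cut it into slices of thickness $\delta$ normal to $e_1$, and pair adjacent slices. For rows in paired slices, reveal the pair $\{\theta,\theta+\delta e_1\}$ that contains $\theta_i$. Reveal all other $\theta_i$.

If $p>n$, reveal $\Theta$. Draw each loading in the second half independently and uniformly from $\{e_1,\ (e_1+\delta e_2)/\sqrt{1+\delta^2}\}$.

In either case, with probability tending to one, there remain at least $cN$ independent binary testing problems with uniform priors. Each has Kullback–Leibler divergence at most $d\delta^2/2\le\frac12\log N$. By the Bretagnolle–Huber inequality, each has Bayes error at least $N^{-1/2}/4$. The probability of solving all of them therefore tends to zero. Outside an event of vanishing probability, an estimate with $L(\hat M)\le\delta/8$ would solve them all.

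(b) Since the loadings span $\mathbb R^r$, we have $u^Tv\ne0$, and some $a_j$ equals $\pm v$. In the first model, take $\theta_i$ uniform on $B(0,1/2)$ and $Y_{ij}\sim N(a_j^T\theta_i,1)$. Let
$$\Phi(\theta)=\theta+\delta(v^T\theta)^2u$$
for a small fixed $\delta$. The image of the ball is convex with bounded curvature, so $\Phi(\theta_i)$ satisfies A1.

For $a\perp u$, we have $a^T\Phi(\theta)=a^T\theta$. The index $v^T\Phi(\theta)$ is a smooth, increasing and non-affine function of $v^T\theta$. The same data therefore follow a second model with factors $\Phi(\theta_i)$ and increasing links. In a column with $a_j=\pm v$, the two targets differ by at least a constant, even up to sign, with probability tending to one. No estimate can be close to both. ∎

### E.3 Proof of Theorem 3

For large $N$, the last round has $\epsilon\le2d^{-1/2+\gamma/8}$. The remainder in Proposition 1 is then $O(d^{-1/2-\gamma/4})$. The folds other than the last have total share $\bar q=O(d^{-\gamma/4}\log N)$.

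In that round, each window of Step 1 has at least $c\epsilon^{-1}\log N$ cells. Within it, the means vary by $O(\tau)$ and the variances by $O(\tau^\kappa)$. Truncate $Z$ at $C\log N$ and apply Hoeffding's inequality. Uniformly over cells, this gives
$$\hat V_{ij}=V_{ij}+O(\tau^\kappa+\sqrt\epsilon\log^2N)=V_{ij}+O(d^{-c}).$$

(a) Let $S,s_0$ belong to the final version. By (U), all bins of a $\delta$-interior row are usable for large $N$. By (6), $s_{ij}\hat a_j=f'_{ij}S^{-T}a_j+O(d^{-c})$. Each row has $O(\bar qp\pi)$ observed cells outside $F_4$, so
$$G_i=S^{-T}\mathcal I_iS^{-1}+O(p\pi d^{-c}).$$
By (10), the coefficients of $S^{-1}U_i$ on $F_4$ differ from those of the oracle term by $O(d^{-c}/(p\pi))$. Neither set of coefficients depends on the responses in $F_4$. By (5), this difference contributes $O(d^{-1/2-c}\sqrt{\log N})$.

The oracle coefficients depend only on $\Theta$ and the cell sets. By (5), the cells outside $F_4$ contribute $O(\sqrt{\bar q\log N/d})$ to the oracle term. The logarithms are absorbed because $d\ge(\log N)^C$.

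(b) Near the input, standardization has bounded first and second derivatives with respect to the maximum norm. Proposition 1 and Taylor's theorem give
$$\tilde m_{ij}-\varsigma_jm^*_{ij}=\sum_{F_4}c_{i'j'}Z_{i'j'}+O(\epsilon^{1+\gamma}).$$
Each cell enters at most one $U_{i'}$ and one $U'_{j'}$, so every coefficient is $O(1/d)$.

The derivative of the standardized entry with respect to $\theta_i$ is $\{1+O(1/n)\}\hat a_j$ divided by the column standard deviation. By (10), the cells $(i,j')$ with $j'\ne j$ already give $\hat\sigma_{ij}^2\ge c/(p\pi)$. Since $p=O(n)$, the remainder is $o(\hat\sigma_{ij})$, and every coefficient is $o(\hat\sigma_{ij})$.

Condition on $\Theta$, the cell sets, and the responses in the earlier folds. The linear form has variance $\hat\sigma_{ij}^2\{1+O(d^{-c})\}$, and the $Z_{ij}$ have bounded third moments. Lyapunov's theorem completes the proof. ∎

## F Proof of Corollary 1

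Hold out each observed cell with probability $1/2$, and compute $\tilde M$ from the others. By Theorem 1, $\mu_{ij}$ is within $O(\varepsilon_{n,p})$ of a rescaled link evaluated at $\tilde m_{ij}$. To predict cell $(i,j)$, use the held-out cells of column $j$ with $|\tilde m_{i'j}-\tilde m_{ij}|\le b$.

(a) Take $b=\varepsilon_{n,p}^{2/(r+2)}$ and average the responses. The bias is $O(b)$. By (3) and Lemma 3, the window has at least $cn\pi b^r\ge cb^{-2}\log N$ cells. The noise is then $O(b)$ by (5).

(b) Take $b=\{\log N/(n\pi)\}^{1/(2\nu+1)}+\varepsilon_{n,p}^{1/\nu}$, so that $b\to0$ and $b\gg\varepsilon_{n,p}$. Fit a polynomial of degree $\lceil\nu\rceil-1$ by least squares and evaluate it at $\tilde m_{ij}$.

Divide the window into $2\lceil\nu\rceil$ equal parts. For a $\delta$-interior row, Lemma 3 shows that each part holds of order $n\pi b$ cells. The rescaled Gram matrix is therefore well conditioned. The weights are $O(1/(n\pi b))$, have bounded $\ell_1$ norm, and reproduce polynomials of the fitted degree. Taylor's theorem and (5) bound the error by
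$$O\big(\varepsilon_{n,p}+b^\nu+\sqrt{\log N/(n\pi b)}\big),$$
which is the stated rate. ∎

## References

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics* 48.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Cai, T. T. and Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. *Electronic Journal of Statistics* 10.

Chao, Y., Gökhan, R., Etesami, J. and Habibnia, A. (2026). Learning nonlinear factor models with unknown monotone links from incomplete and noisy data. arXiv:2605.26271.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.

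Chen, Y. and Li, X. (2022). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.

Chen, Y., Li, X., Liu, J. and Ying, Z. (2021). Item response theory – a statistical framework for educational and psychological measurement. arXiv:2108.08604.

Douglas, J. (1997). Joint consistency of nonparametric item characteristic curve and ability estimation. *Psychometrika* 62.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Ganti, R., Balzano, L. and Willett, R. (2015). Matrix completion under monotonic single index models. *NeurIPS*.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58.

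Junker, B. W. and Sijtsma, K. (2000). Latent and manifest monotonicity in item response models. *Applied Psychological Measurement* 24.

Kruskal, J. B. and Shepard, R. N. (1974). A nonmetric variety of linear factor analysis. *Psychometrika* 39.

Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. *NeurIPS*.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

Zhao, Y. and Udell, M. (2020). Matrix completion with quantified uncertainty through low rank Gaussian copula. *NeurIPS*.
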